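# Metric lines and the cut locus in the sub-Riemannian problem on regular solvable three-dimensional Lie groups with positive determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the left-invariant contact sub-Riemannian structures on the groups $\mathbb R\times_\rho\mathbb R^2$, where $\rho_z=e^{z\theta}$, $\det\theta>0$ and $\operatorname{tr}\theta\ne0$. On these groups an open set of geodesics has infinite period, and the symmetries give no bound on their cut time. We classify all globally minimizing geodesics. Besides the vertical ones, they form a compact one-parameter family of heteroclinic geodesics, whose two ends are fixed by the unique zero of one function. We deduce that the cut locus has exactly two connected components, both contractible, and we obtain the optimal synthesis outside two tubes. There the cut locus consists of two analytic surfaces, and each of their points is reached by exactly two minimizers, which are not congruent.

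## 1 Introduction

The optimal synthesis of a left-invariant sub-Riemannian structure is usually found through symmetry. One locates the first Maxwell points produced by the symmetries of the exponential map, and then shows that no geodesic loses optimality earlier. In dimension three this has been done for the axisymmetric structures on the simple groups [5], for $\mathrm{SE}(2)$ [12], for $\mathrm{SH}(2)$ [8], and recently for the affine-additive group [7]. A related problem is to find the *metric lines*, that is, the geodesics that minimize between any two of their points. It has been studied on $\mathrm{SE}(2)$ [4, 14] and on jet spaces [6].

Da Silva, Quispe Tusco, Grama and Novaes [10] began this analysis on the regular solvable groups $G(\theta)$, those with $\det\theta\cdot\operatorname{tr}\theta\neq0$. They determined the Maxwell set of the symmetries, bounded the cut time by the period $\tau$ of a perturbed pendulum, and asked when the two coincide. For $\det\theta>0$, which is the family $\mathfrak{solv}^+$ of [2], their phase portrait contains an open region of heteroclinic orbits. In that region $\tau=+\infty$ and the symmetries produce no Maxwell points, so the method gives no information.

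The aim of this work is to find out how optimality is lost on these groups. For every $\theta$ with $\det\theta>0$ and $\operatorname{tr}\theta\neq0$ we prove the following.

* **Metric lines (Theorem 4.4).** Up to isometry, the geodesics of the open heteroclinic region form a family $g_r$, $0<r<r^*$. There are numbers $0<r_-<r_+<r_c<r^*$ such that $g_r$ is a metric line exactly when $r_-\le r\le r_+$, and is free of conjugate points exactly when $r\le r_c$. The only other metric lines are vertical.
* **Topology of the cut locus (Theorem 5.1).** The cut locus has exactly two connected components, and both are contractible.
* **Optimal synthesis at large scale (Theorem 5.2).** Outside a tube about the $z$-axis and its image under inversion, the cut locus consists of two analytic surfaces. Their points are reached by exactly two minimizers, which no isometry exchanges. If $\theta$ has nonreal eigenvalues, the surfaces wind like logarithmic spirals.

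Thus an open set of geodesics loses optimality without meeting a conjugate point or a Maxwell point of the symmetries. Moreover, the cut time is not a first integral of the pendulum. In Sachkov's terminology the structure is not *equioptimal*, unlike those listed in [13]. We do not determine the number of minimizers inside the two tubes.

Section 2 fixes the notation and collects general facts. Section 3 shows that the displacements of the geodesics $g_r$ trace a convex plane curve, which is tangent to the flow $\rho_s$ exactly once. Section 4 combines this convexity with a calibration to classify the metric lines. Section 5 treats the cut locus.

## 2 Preliminaries

### 2.1 The groups and their geodesics

Let $G=G(\theta)$ be $\mathbb R\times\mathbb R^2$ with the product
$$(z_1,w_1)(z_2,w_2)=(z_1+z_2,\;w_1+\rho_{z_1}w_2)$$
and identity $e$. We call $z$ the *height*. Up to isometry and rescaling, every left-invariant contact structure has an orthonormal frame $X_1=(1,0)$, $X_2=(0,\rho_z\eta)$, with $\eta$ and $\theta\eta$ linearly independent [10, Lemma 2.3]. Its distance is denoted by $d$.

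Write $D=\det\theta>0$ and $T=\operatorname{tr}\theta$. Replacing $z$ by $-z$ if necessary, we assume $T>0$, so that both eigenvalues of $\theta$ have positive real part. In the basis $\theta\eta-T\eta,\ \eta$ we have
$$\theta=\begin{pmatrix}0&1\\-D&T\end{pmatrix},\qquad \eta=(0,1),\qquad \rho_z\eta=(f(z),f'(z)),$$
where $f(0)=0$ and $f'(0)=1$. We put $\chi(k)=k^2-Tk+D$.

For $p\in(\mathbb R^2)^*$ let $F_p(z)=\langle p,\rho_z\eta\rangle$. These functions are the solutions of $F''=TF'-DF$. A nonzero solution decays exponentially at $-\infty$ and is unbounded at $+\infty$. Since $(F'^2+DF^2)'=2TF'^2$,
$$F'^2+DF^2\ \text{ is strictly increasing.}\tag{2.1}$$

By [10, Proposition 2.5], unit-speed geodesics are governed by
$$\dot\varphi=r,\qquad \dot r=\cos\varphi\,(Tr-D\sin\varphi),\qquad \dot z=\cos\varphi,\qquad \dot w=\sin\varphi\,\rho_z\eta,$$
with $\lambda=(\varphi,r)\in C=\mathbb S^1\times\mathbb R$. The pendulum has a source $(0,0)$, a sink $(\pi,0)$ and two saddles $(\pm\pi/2,0)$. The $w$-component $p$ of the covector is constant, and $\sin\varphi=F_p(z)$, $r=F_p'(z)$. Hence
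$$\dot z^2=1-F_p(z)^2,\qquad \ddot z=-F_p(z)F_p'(z),\qquad \dot w=F_p(z)\rho_z\eta.\tag{2.2}$$
The reflection $\varepsilon(z,w)=(z,-w)$ is an isometry, and it acts on $C$ by $\lambda\mapsto-\lambda$.

### 2.2 The cut time

Let $\mathrm{Exp}:C\times\mathbb R_+\to G$ be the exponential map, $t_{\rm cut}$ the cut time and $\mathrm{Cut}\subset G\setminus\{e\}$ the cut locus. We use two standard facts on complete contact structures [3, Chapters 3, 4 and 8].

* Minimizers exist, and each is a normal geodesic with a unique covector.
* If $0<t\le t_{\rm cut}(\lambda)$ is finite, then $t=t_{\rm cut}(\lambda)$ if and only if $\mathrm{Exp}(\lambda,t)$ is a conjugate point of this geodesic or is reached by a second minimizer.

From [10, Proposition 3.2 and Theorem 4.10] we use
$$t_{\rm cut}\le\tau,\qquad \tau(\varphi,r)\to0\ \text{ as }|r|\to\infty.\tag{2.3}$$

**2.1 Lemma:** *The function $t_{\rm cut}:C\to(0,+\infty]$ is continuous. The map $\mathrm{Exp}:\{0<t\le t_{\rm cut}(\lambda)\}\to G\setminus\{e\}$ is proper and onto. It maps $\{0<t<t_{\rm cut}(\lambda)\}$ diffeomorphically onto $G\setminus(\mathrm{Cut}\cup\{e\})$.*

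**Proof:** The inequality $t\le t_{\rm cut}(\lambda)$ is the closed condition $d(e,\mathrm{Exp}(\lambda,t))=t$. This gives upper semicontinuity and, with (2.3), properness.

Suppose that $\lambda_n\to\lambda$ and $t_{\rm cut}(\lambda_n)<t<t_{\rm cut}(\lambda)$. The points $\mathrm{Exp}(\lambda_n,t)$ have minimizers $(\lambda_n',t_n')\ne(\lambda_n,t)$. By properness these converge to the unique minimizer $(\lambda,t)$. This is impossible, because $\mathrm{Exp}$ is a local diffeomorphism there. So $t_{\rm cut}$ is continuous, and the remaining claims follow from the two facts above. $\Box$

## 3 The Nonperiodic Part of the Hamiltonian System

### 3.1 Arches

For $r\in\mathbb R$ put $p_r=(r-T,1)$, and write $F_r$ for $F_{p_r}$. Then
$$F_r(0)=1,\qquad F_r'(0)=r,\qquad F_r=F_0+rf,\qquad F_0'=-Df.$$

**3.1 Lemma:** *There are $r^*>0$ and $z^*<0$ such that:*

1. *$|F_r|<1$ on $(-\infty,0)$ for $0\le r<r^*$;*
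2. *$|F_{r^*}|\le1$ on $(-\infty,0]$, $F_{r^*}(z^*)=-1$, and $F_r(z^*)<-1$ for $r>r^*$;*
3. *$\chi(k)>0$ for $k\ge r^*$ and for $k\le D/r^*$.*

**Proof:** By (2.1), if $F'(c)=0$ then $|F|<|F(c)|$ on $(-\infty,c)$. In particular $|F_0|<1$ on $(-\infty,0)$.

The function $m(r)=\inf_{z\le0}F_r(z)$ is concave, satisfies $m(0)>-1$, and tends to $-\infty$ as $r\to+\infty$. So it takes the value $-1$ at a unique $r^*>0$. Let $z^*$ be a point where this infimum is attained. Since $F_0(z^*)>-1$, we have $f(z^*)<0$.

Let $0<r\le r^*$. If $F_r$ has no negative critical point, it increases on $(-\infty,0]$. Otherwise let $c$ be the largest one. Then $-1\le F_r<1$ on $[c,0)$, and so $|F_r|<1$ on $(-\infty,c)$. This proves items 1 and 2.

A real root $k$ of $\chi$ is positive and has $F_k=e^{kz}$, so $k<r^*$. The product of the roots is $D$, and item 3 follows. $\Box$

For $0<r<r^*$, let $\lambda_r(t)$ be the solution of the pendulum with $\lambda_r(0)=(\pi/2,r)$. Let $g_r:\mathbb R\to G$ be the corresponding geodesic with $g_r(0)=e$. By (2.2), it rises from height $-\infty$ to its *top* $e$ and then descends to $-\infty$. Meanwhile $\lambda_r$ runs from the source to the sink. An *arch* with parameter $r$ is a left translate of $g_r$ or of $\varepsilon g_r$.

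The *vertical* geodesics $t\mapsto(z_0\pm t,w_0)$ correspond to the source and the sink. They are metric lines because $|\dot z|\le1$. The geodesics of constant height correspond to the saddles. Their cut time is finite, because $(0,\rho_sv)=(s,0)(0,v)(-s,0)$ gives $d(e,(0,w))=O(\log|w|)$ as $|w|\to\infty$.

Along any other geodesic, the height sweeps a component of $\{|F_p|<1\}$, and this component is bounded above. After a left translation and possibly $\varepsilon$, its upper end is $0$ and $p=p_r$ with $r\ge0$. By Lemma 3.1 and (2.2) there are four cases.

| Parameter | Orbit of the pendulum |
|---|---|
| $r=0$ | from the source to a saddle, or from a saddle to the sink |
| $0<r<r^*$ | from the source to the sink (an arch) |
| $r=r^*$ | homoclinic to a saddle, with $z>z^*$ |
| $r>r^*$ | periodic, with $z>z^*$ |

**3.2 Proposition:** *Every metric line is vertical or an arch.*

**Proof:** The cut time is finite on periodic orbits by (2.3), and near the saddles by Lemma 2.1. $\Box$

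### 3.2 The curve of spans

Let $\psi(v)=v/\sqrt{1-v^2}$. For $0<r<r^*$ define
$$W(r)=(x(r),y(r))=2\int_{-\infty}^0\psi(F_r)\,\rho_z\eta\,dz,\qquad L(r)=2\int_{-\infty}^0\Big(\frac1{\sqrt{1-F_r^2}}-1\Big)dz,$$
$$E(r)=\langle p_r,W(r)\rangle=2\int_{-\infty}^0\frac{F_r^2}{\sqrt{1-F_r^2}}\,dz .$$
For $z<0$, the functions $1\pm F_r(z)$ are positive and affine in $r\in(0,r^*)$. So the quotients $f/(1\pm F_r)$ are bounded, locally uniformly in $r$. Hence these integrals are analytic in $r$ and may be differentiated under the integral sign.

Consider an arch with parameter $r$ and top at height $s$. Its $w$-component has limits at both ends, which we call its *ideal endpoints*. Their difference $\pm\rho_sW(r)$ is the *span* of the arch. The piece from height $z_0$ on the rising leg to height $z_1$ on the descending leg has length $2s+L(r)-z_0-z_1+o(1)$ as $z_0,z_1\to-\infty$. We call $2s+L(r)$ the *reduced length*.

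**3.3 Lemma:** *We have $x'>0$, $E''>0$, $ry-Dx=2$, and*
$$d\big(2s+L(r)\big)=\big\langle p_r\rho_{-s},\,d(\rho_sW(r))\big\rangle.\tag{3.1}$$
*As $r\to0$, $x\to-2/D$ and $y,E\to+\infty$. As $r\to r^*$, $x\to+\infty$.*

**Proof:** The inequalities hold because $\partial_rF_r=f$, $\psi'>0$ and $(v\psi(v))''>0$. Next,
$$ry-Dx=\langle p_r,\theta W\rangle=2\int_{-\infty}^0\psi(F_r)F_r'\,dz=2,$$
$$L'=2\int_{-\infty}^0fF_r\,\psi'(F_r)\,dz=\langle p_r,W'\rangle .$$
These two identities give (3.1). By monotone convergence,
$$x(0^+)=2\int_{-\infty}^0f\psi(F_0)\,dz=-\frac2D\int_{-\infty}^0\psi(F_0)F_0'\,dz=-\frac2D .$$
For $r=0$ and $r=r^*$ the function $1-F_r^2$ has a double zero, so $E\to+\infty$ at both ends by Fatou's lemma. The other limits follow from $E=y+(r-T)x=(2+\chi(r)x)/r$. $\Box$

So $\Gamma=W((0,r^*))$ is a graph over the interval $(-2/D,+\infty)$. Let $k=y'/x'$ be its slope, and let $\Omega$ be the closed region on and above it. The next result is the key to the paper.

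**3.4 Proposition:** *The region $\Omega$ is convex and lies in the open upper half-plane. Moreover $k\le D/r^*$.*

**Proof:** For $|v|<1$ we have the classical formula $\psi(v)=\frac1\pi\int_0^\pi\frac{v\,d\omega}{1-v\cos\omega}$. By Lemma 3.3,
$$y(r)=D\,\frac{x(r)-x(0^+)}r=\frac{2D}\pi\int_{-\infty}^0\!\int_0^\pi\frac{f^2\,d\omega\,dz}{(1-F_0\cos\omega)(1-F_r\cos\omega)} .$$
Thus $y=\int a^{-1}d\nu$, where $\nu$ is a positive measure independent of $r$, and $a=1-F_r\cos\omega$ is positive and affine in $r$. Hence $y>0$. The Cauchy–Schwarz inequality gives
$$2y'^2=2\Big(\int\frac{a'}{a^2}\,d\nu\Big)^2\le\int\frac{d\nu}a\int\frac{2a'^2}{a^3}\,d\nu=yy''.$$
From $Dx'=y+ry'$ we get
$$D(x'y''-y'x'')=yy''-2y'^2\ge0,$$
so $k'\ge0$. The same identity gives $k(r)<D/r$ for every $r$. Since $k$ is nondecreasing, $k\le D/r^*$. $\Box$

### 3.3 The curve of spans and the linear flow

The flow $\rho_s$ is given by $\dot x=y$, $\dot y=Ty-Dx$. We call a maximal piece of an orbit in $\{y>0\}$ an *arc*. An arc is a graph with slope $T-Dx/y$, traversed from left to right. It issues from the origin or from the negative $x$-axis. Put
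$$h(r)=k(r)-T+Dx(r)/y(r).$$
The flow enters $\Omega$ at $W(r)$ if $h(r)<0$, and leaves it if $h(r)>0$.

**3.5 Lemma:** *There is $r_c\in(0,r^*)$ such that $h<0$ on $(0,r_c)$ and $h>0$ on $(r_c,r^*)$.*

**Proof:** At a zero of $h$ we have $Dx/y=T-k$. By Proposition 3.4 and Lemma 3.1,
$$h'=k'+\frac{x'}y\Big(D-k\,\frac{Dx}y\Big)=k'+\frac{x'}y\chi(k)>0.$$
So $h$ has at most one zero. As $r\to0$, $k$ becomes negative and $x/y\to0$, so $h<0$. As $r\to r^*$, we have $y/x\to D/r^*$ and hence $k\to D/r^*$. So $h\to\chi(r^*)/r^*>0$. $\Box$

For $u>0$, let $B_u$ be the arc that ends at $(u,0)$, and let $A_u$ be the arc that starts at $(-u,0)$. The orbit of $(u,0)$ runs through $B_u$ and then through $-A_u$.

**3.6 Lemma:** *Each arc meets $W((0,r_c])$ at most once. There is $u_c>0$ with the following properties.*

1. *$B_u$ misses $\Omega$ for $u<u_c$, and $B_{u_c}\cap\Omega=\{W(r_c)\}$.*
2. *For $u\ge u_c$, the arcs $A_u$ and $B_u$ first meet $\Omega$ at points $W(\alpha(u))$ and $W(\beta(u))$, where $\alpha(u)<\beta(u)\le r_c$.*
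3. *The functions $\alpha,\beta$ are continuous and strictly decreasing on $[u_c,+\infty)$, and analytic on its interior. Moreover $\alpha(u)\to0$ as $u\to+\infty$.*

**Proof:** The slope $\sigma=\dot y/y$ of an arc satisfies $\dot\sigma=-\chi(\sigma)$. At $W(r_c)$ it equals $k(r_c)\le D/r^*$. So along the arc through this point, the slope decreases strictly and reaches $-\infty$ in finite time. This arc is therefore a strictly concave arc $B_{u_c}$.

The tangent line at $W(r_c)$ separates $B_{u_c}$ from $\Omega$. The origin lies strictly below that line, since $y-kx=y\chi(k)/D>0$ at $r_c$. As $B_u=(u/u_c)B_{u_c}$, item 1 follows. All crossings with $r<r_c$ are transversal and inward, so the first assertion follows too.

Distinct arcs are disjoint. So for $u>u_c$ the arc $B_u$ passes above $W(r_c)$, and it has entered $\Omega$ at some $W(\beta(u))$ with $\beta(u)<r_c$.

By (2.1), the quantity $y^2+Dx^2$ increases along orbits. Hence $B_u$ lies inside the ellipse $y^2+Dx^2=Du^2$, and $A_u$ lies outside it. Also $A_u$ cannot go to infinity with $x$ bounded, because $\dot x=y$. So $A_u$ passes over the whole ellipse, and in particular above $W(\beta(u))$. This proves item 2.

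Monotonicity holds because the arcs are nested, and analyticity follows from transversality. Continuity of $\beta$ at $u_c$ follows from item 1. Finally, $W(\alpha(u))$ lies outside the ellipse and $\alpha(u)<r_c$, so $\alpha(u)\to0$. $\Box$

### 3.4 Conjugate points

**3.7 Proposition:** *The arch $g_r$ contains a pair of conjugate points if and only if $r>r_c$.*

**Proof:** The map $(s,\tilde r)\mapsto p=p_{\tilde r}\rho_{-s}$ has Jacobian $r\ne0$ at $(0,r)$. So the span $\rho_sW(\tilde r)$ is a function of $p$ near $p_r$. Its differential $Q$ at $p_r$ is symmetric by (3.1), and
$$\det Q=\det(\theta W,W')/r=yx'h/r .$$

Consider a segment containing the top, with ends at heights $z_0,z_1<0$. Since $\dot z\ne0$ at both ends, they are conjugate exactly when the derivative of the displacement in $w$ with respect to $p$, at fixed $z_0,z_1$, is singular. This derivative is $Q-Q_0$, where
$$Q_0=\sum_{i=0,1}\int_{-\infty}^{z_i}\psi'(F_r)\,\rho_z\eta\otimes\rho_z\eta\,dz$$
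is positive definite. On the covector $(1,0)$, the form $Q$ takes the value $x'=2\int_{-\infty}^0f^2\psi'(F_r)\,dz$. So $Q-Q_0$ is positive there.

If $r\le r_c$, then $\det Q\le0$. So $Q-Q_0$ also takes a negative value, and it is nonsingular. If $r>r_c$, then $Q$ is positive definite, and so is $Q-Q_0$ for very negative $z_0,z_1$. As $z_0\to0$, the value of $Q_0$ on $(0,1)$ tends to $+\infty$. Hence $Q-Q_0$ is singular for some $z_0$.

For a segment inside one open leg, the derivative is an integral like $Q_0$ and is positive definite. For a segment that starts at the top, parametrize the nearby geodesics by $\tilde r$ and by the signed time $t$ from the start to the top. The top then has height $O(t^2)$. So $\partial_tw=\eta=(0,1)$, while $\partial_{\tilde r}w$ has positive first component, and the ends are not conjugate. A segment that ends at the top is treated by reversing it. $\Box$

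## 4 Maxwell points at infinity and metric lines

### 4.1 The distance between ideal points

The set $P=\{p:|F_p|\le1\text{ on }(-\infty,0]\}$ is a compact, convex, symmetric neighbourhood of $0$. Define
$$\Phi(p)=2\int_{-\infty}^0\Big(1-\sqrt{1-F_p^2}\Big)dz,\qquad V(w)=\max_{p\in P}\big(\langle p,w\rangle-\Phi(p)\big).$$
The function $\Phi$ is continuous and strictly convex. So $V$ is of class $C^1$, and its differential is the unique maximizer. Also $V$ is even, nonnegative and grows linearly.

**4.1 Lemma:** *We have $V(W(r))=L(r)$. The derivative $\frac d{ds}\big|_{s=0}V(\rho_sw)$ is less than $2$ if $w\notin\Omega\cup-\Omega$. It can equal $2$ only if $w\in\Gamma\cup-\Gamma$.*

**Proof:** Convexity of the integrand gives $\Phi(p)\ge\Phi(p_r)+\langle p-p_r,W(r)\rangle$. Hence $V(W(r))=E(r)-\Phi(p_r)=L(r)$.

Let $p$ be the maximizer at $w$, so that the derivative in question is $\langle p,\theta w\rangle$. Comparing $p$ with $tp$ as $t\uparrow1$ gives
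$$2\int_{-\infty}^0\frac{F_p^2}{\sqrt{1-F_p^2}}\,dz\le\langle p,w\rangle.\tag{4.1}$$
Thus $1-F_p^2$ has no multiple zero in $(-\infty,0]$, and $|F_p|<1$ on $(-\infty,0)$.

If $|F_p(0)|<1$, then $p$ is interior to $P$. So $w=2\int_{-\infty}^0\psi(F_p)\rho_z\eta\,dz$, and
$$\langle p,\theta w\rangle=2-2\sqrt{1-F_p(0)^2}<2 .$$
Otherwise, up to a common sign of $p$ and $w$, we have $p=p_r$ with $0<r<r^*$. Varying $r$ shows that $w=W(r)+(0,c)$ for some $c$, and (4.1) gives $c\ge0$. So $w\in\Omega$ and $\langle p,\theta w\rangle=2+rc$. $\Box$

For $w\ne0$ put
$$\Lambda(w)=\min_{s\in\mathbb R}\big(2s+V(\rho_{-s}w)\big).$$
The minimized function tends to $+\infty$ as $s\to\pm\infty$, locally uniformly in $w$. So the minimum exists and $\Lambda$ is continuous.

By Lemma 4.1, a minimizing $s$ satisfies $\rho_{-s}w=\pm W(r)$. Moreover $r<r_c$: otherwise the orbit lies outside $\pm\Omega$ just after this point, and a slightly smaller $s$ gives a smaller value. Therefore $\Lambda(w)$ is the least reduced length of an arch with span $w$.

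The next proof uses the usual Hamilton–Jacobi calibration, as in [4, 6], followed by an optimization over the maximal height.

**4.2 Proposition:** *A horizontal curve from $(z_0,0)$ to $(z_1,w)$, with maximal height $s$ and length $\ell$, satisfies*
$$\ell+z_0+z_1\ge2s+V(\rho_{-s}w).\tag{4.2}$$
*As $z_0,z_1\to-\infty$, locally uniformly in $w\neq0$,*
$$d\big((z_0,0),(z_1,w)\big)+z_0+z_1\to\Lambda(w).\tag{4.3}$$
*The arch $g_r$ is a metric line if and only if $L(r)=\Lambda(W(r))$.*

**Proof:** After a left translation we may take $s=0$. For $p\in P$, the controls $u_1,u_2$ of the curve satisfy
$$\sqrt{u_1^2+u_2^2}\ge F_p(z)u_2+\sqrt{1-F_p(z)^2}\,|u_1| .$$
Integration gives
$$\ell\ge\langle p,w\rangle+\sum_{i=0,1}\int_{z_i}^0\sqrt{1-F_p^2}\,dz\ge\langle p,w\rangle-\Phi(p)-z_0-z_1,$$
which proves (4.2).

For the upper bound in (4.3), take an arch of reduced length $\Lambda(w)$ with ideal endpoints $0$ and $w$. Its data $(s,r)$ stay in a compact set when $w$ does. On the leg with ideal endpoint $w'$, the point at height $z$ is $(z,w')(0,\xi)$, where
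$$\xi=\pm\int_{-\infty}^0\psi\big(F_r(z-s+\zeta)\big)\rho_\zeta\eta\,d\zeta .$$
This tends to $0$ as $z\to-\infty$. So $(z_0,0)$ and $(z_1,w)$ can be joined to the arch at cost $o(1)$, and (4.3) follows.

Finally, $2t-d(g_r(-t),g_r(t))$ is nonnegative and nondecreasing in $t$. By (4.3) it tends to $L(r)-\Lambda(W(r))$. $\Box$

### 4.2 The Maxwell pair

For $u\ge u_c$, let $\delta(u)>0$ be the time that the flow takes from $W(\beta(u))$, through $(u,0)$, to $-W(\alpha(u))$. The vector $(u,0)$ is the span of two arches, with parameters $\alpha(u)$ and $\beta(u)$. The difference of their reduced lengths is
$$\Delta(u)=L(\alpha(u))-L(\beta(u))-2\delta(u).$$

**4.3 Lemma:** *The function $\Delta$ has a unique zero $u_*$. It satisfies $u_*>u_c$ and $\Delta'(u_*)>0$.*

**Proof:** The orbit from $W(r_c)$ to $-W(\alpha(u_c))$ avoids $\pm\Omega$ except at its ends. So $\Delta(u_c)<0$ by Lemma 4.1. By (3.1),
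$$u\Delta'(u)=E(\alpha(u))-E(\beta(u)).$$
The function $E$ is strictly convex, and both $\alpha<\beta$ decrease. So the slope of the chord of $E$ over $[\alpha(u),\beta(u)]$ decreases strictly in $u$. Hence once $\Delta'$ is positive, it stays positive.

It remains to show that $\Delta\ge0$ somewhere. If $\inf\beta>0$, then $u\Delta'(u)\to+\infty$, because $E(\alpha(u))\to+\infty$. If $\inf\beta=0$, then $\beta$ takes every value in $(0,r_c]$. In that case take any arch that has least reduced length for its span, and write its parameter as $\beta(u)$. Minimality gives $\Delta(u)\ge0$. $\Box$

Put $r_-=\alpha(u_*)$ and $r_+=\beta(u_*)$. Then $0<r_-<r_+<r_c$, and with $\delta=\delta(u_*)$ these numbers solve the Maxwell equations
$$\rho_\delta W(r_+)=-W(r_-),\qquad L(r_-)-L(r_+)=2\delta .$$

### 4.3 The classification of metric lines

We now come to the first main result.

**4.4 Theorem:** *The metric lines of $G$ are the vertical geodesics and the arches with parameter $r\in[r_-,r_+]$. Two distinct ideal points $w_0,w_1\in\mathbb R^2$ are joined by exactly one metric line, unless*
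$$w_1-w_0\in\{\pm\rho_s(u_*,0):s\in\mathbb R\}.$$
*In that case they are joined by exactly two, with parameters $r_-$ and $r_+$.*

**Proof:** Fix $w\ne0$. Call a time $t$ an *entry* if $\rho_tw=\pm W(r)$ with $r\le r_c$. We call $r$ its *label* and $L(r)-2t$ its *value*. By Section 4.1 and Proposition 3.2, the metric lines from $0$ to $w$ correspond to the entries of least value, and such entries exist.

By Lemma 3.6, two entries are always separated by a crossing of the $x$-axis. Suppose that an entry is followed by a crossing, and let $\pm(u,0)$ be the first one. Then $u\ge u_c$ and the label is $\beta(u)$. There is a next entry, with label $\alpha(u)$, and the value changes by $\Delta(u)$. In particular, labels decrease strictly along the orbit.

A label $r>r_+$ equals $\beta(u)$ for some $u<u_*$, so the next entry has a smaller value. A label $r<r_-$ equals $\alpha(u)$ for some $u>u_*$, so there is a previous entry with a smaller value. Hence every entry of least value has its label in $[r_-,r_+]$.

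Now take any entry with label in $[r_-,r_+]$. If it has a successor, the corresponding $u$ is at least $u_*$. The successor then has label at most $r_-$, with equality only for $u=u_*$.

So if the orbit misses $\pm(u_*,0)$, exactly one entry has its label in $[r_-,r_+]$. If the orbit contains one of these two points, exactly two entries do. Their labels are $r_+$ and $r_-$, and their values agree. In both cases these are precisely the entries of least value. Taking $w=W(r)$ gives the first assertion. $\Box$

Since $\tau=+\infty$ along arches, the next result concerns the equality $t_{\rm cut}=\tau$ asked about in [10].

**4.5 Corollary:** *For each $r\in(0,r^*)$ there is $t(r)\in[-\infty,+\infty)$ such that $t_{\rm cut}(\lambda_r(t))=+\infty$ exactly when $t\ge t(r)$. We have $t(r)=-\infty$ if and only if $r\in[r_-,r_+]$. Consequently:*

1. *the cut time is not a first integral of the pendulum;*
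2. *on a nonempty open subset of $C$ the cut time is finite, although the geodesics have no conjugate points and no Maxwell points of the symmetries of [10].*

**Proof:** The set $\{t_{\rm cut}=+\infty\}$ is closed and forward invariant. By Theorem 4.4, it is enough to show that it is a neighbourhood of the sink.

Suppose not. Take $\lambda_n\to(\pi,0)$ and $t_n>t_{\rm cut}(\lambda_n)$, with $t_n\to+\infty$. The momenta $p$ of these geodesics tend to $0$. So for large $n$ they descend forever, and $t_n+z(t_n)\to0$.

Let $\lambda_n'$ be the covector of a minimizer with the same endpoint. The function $t+z(t)$ is nondecreasing along any unit-speed curve, so the height of this minimizer at time $1$ tends to $-1$. By (2.3) the $\lambda'_n$ are bounded, and hence $\lambda_n'\to(\pi,0)$. So these minimizers also descend monotonically. But $p\mapsto\int_z^0\psi(F_p)\rho_\zeta\eta\,d\zeta$ is the gradient of a strictly convex function and is injective. Thus $\lambda_n'=\lambda_n$, a contradiction.

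For items 1 and 2, take $r\in(0,r_-)\cup(r_+,r_c)$ and $t<t(r)$. There are no conjugate points by Proposition 3.7. By [10, Theorem 4.6], the symmetries give no Maxwell points when $\tau=+\infty$. $\Box$

## 5 The cut locus

### 5.1 The topology of the cut locus

The retraction along geodesics used below is classical; see [9] for a general Riemannian version. The new input is Theorem 4.4.

**5.1 Theorem:** *The cut locus has exactly two connected components. They are exchanged by $\varepsilon$, and each is contractible.*

**Proof:** *Step 1: the set of rays.* Let $\mathcal R=\{t_{\rm cut}=+\infty\}\subset C$. It is compact and forward invariant. It contains no saddle and no nonconstant periodic orbit. By the table in Section 3.1, each of its points other than the source flows to the sink.

The orbits $\pm\lambda_{r_-}$, together with the source and the sink, form a Jordan curve $J\subset\mathcal R$. Hence $\mathcal R$ is connected. Along $\lambda_{r_-}$ the function $\cos\varphi$ vanishes only once, so the lifted angle runs from $0$ to $\pi$. Thus $J$ winds once around $C$ and splits it into two annuli $Z^\pm$, which $\varepsilon$ exchanges.

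We claim that every point of $C\setminus\mathcal R$ is connected within this set to a saddle. For the separatrices this follows from the backward invariance of $C\setminus\mathcal R$, and from the fact that orbits tending to a saddle avoid $\mathcal R$. The periodic orbits are connected to the homoclinic ones through the points $\pm(\pi/2,r)$ with $r\ge r^*$.

For the arches, let $I$ be $[0,r_-)$ or $(r_+,r^*]$, and extend the notation $\lambda_r$ to $r=0$ and $r=r^*$. The set $\{(r,t)\in I\times\mathbb R:\lambda_r(t)\notin\mathcal R\}$ is relatively open. By Theorem 4.4, each of its fibres is a nonempty interval unbounded below. So the set is connected, and its image contains a saddle or a homoclinic orbit. The same holds for the orbits $-\lambda_r$, which proves the claim.

Therefore $C^\pm=Z^\pm\setminus\mathcal R$ are exactly the components of $C\setminus\mathcal R$. Compactify $C$ to a sphere by adding its two ends. The complementary components of a compact connected subset of the sphere are discs. So the inclusions $C^\pm\subset C$ are homotopy equivalences.

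*Step 2: two components.* Let $\Sigma^\pm$ be the set of cut points of the covectors in $C^\pm$. These sets are connected and cover $\mathrm{Cut}$.

The set $\mathrm{Exp}(J\times[0,+\infty))$ is a properly embedded topological plane. By the Jordan–Brouwer theorem its complement is disconnected. This complement is the union of the two connected sets
$$\{\mathrm{Exp}(\lambda,t):\lambda\in Z^\pm,\ 0<t\le t_{\rm cut}(\lambda)\}.$$
These must be its components, and so $\Sigma^\pm$ are the components of $\mathrm{Cut}$.

*Step 3: contractibility.* By Lemma 2.1, the set $M=G\setminus(\mathrm{Cut}\cup\{e\})$ is homeomorphic to $C\times\mathbb R$. The open sets $O^\pm=M\cup\Sigma^\pm$ have intersection $M\simeq\mathbb S^1$ and union $G\setminus\{e\}\simeq\mathbb S^2$.

Since $\varepsilon$ exchanges them, the two maps $\pi_1(M)=\mathbb Z\to\pi_1(O^\pm)$ have the same kernel. By van Kampen's theorem, the trivial group is the free product of the $\pi_1(O^\pm)$ amalgamated over a common subgroup. The factors embed in such a product, so both are trivial. The Mayer–Vietoris sequence
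$$0\to H_2(O^+)\oplus H_2(O^-)\to\mathbb Z\to\mathbb Z\to0$$
gives $H_2(O^\pm)=0$, and the higher groups vanish likewise.

Let $Y^\pm=\{\mathrm{Exp}(\lambda,t):\lambda\in C^\pm,\ 0<t\le t_{\rm cut}(\lambda)\}$. By Step 2 and properness, these sets are open. We have $O^\pm=M\cup Y^\pm$, and $M\cap Y^\pm\subset M$ is a homotopy equivalence by Step 1. By van Kampen's theorem and excision, the manifolds $Y^\pm$ are simply connected and acyclic. Hence they are contractible.

Sliding each point along its minimizer up to the cut time is a deformation retraction of $Y^\pm$ onto $\Sigma^\pm$. It is continuous by Lemma 2.1. So $\Sigma^\pm$ is contractible. $\Box$

### 5.2 The optimal synthesis at large scale

Put
$$U_R=\{(z,w):|w|>R\ \text{ and }\ |\rho_{-z}w|>R\}.$$
Its complement is the union of a tube of bounded radius about the $z$-axis and the image of that tube under inversion.

**5.2 Theorem:** *There are $R,s_0>0$ and an analytic function $u(z,s)$ on $\{s>s_0+\max(0,z)\}$, tending to $u_*$ as $s-\max(0,z)\to+\infty$, such that the surfaces*
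$$S^\pm=\big\{\big(z,\ \pm\rho_s(u(z,s),0)\big)\big\}$$
*have the following properties.*

1. *Each point of $U_R\setminus(S^+\cup S^-)$ is reached from $e$ by exactly one minimizer, and is not a cut point.*
2. *Each point of $S^\pm$ is reached by exactly two minimizers, and is conjugate along neither. They are pieces of arches whose parameters tend to $r_-$ and $r_+$. No isometry of $G$ maps one onto the other.*

*Moreover $d(e,(z,w))=\Lambda(w)-z+o(1)$ as $\min(|w|,|\rho_{-z}w|)\to+\infty$.*

**Proof:** Write $w=\rho_sv$ with $|v|=1$, and translate by $(-s,0)$. We must then join $(z_0,0)$ to $(z_1,v)$, where $z_0=-s$ and $z_1=z-s$. Both heights tend to $-\infty$, uniformly on $U_R$, as $R\to+\infty$. The last assertion now follows from (4.3), since $\Lambda(\rho_sv)=\Lambda(v)+2s$.

*Step 1: limits of minimizers.* Let $z_0^n,z_1^n\to-\infty$ and $v_n\to v\neq0$. Take minimizers from $(z^n_0,0)$ to $(z^n_1,v_n)$, with maximal heights $s_n$. By (4.2) and (4.3), the $s_n$ are bounded. So the highest point is interior, and its distance to both ends tends to infinity.

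At that point the covector is $\pm(\pi/2,r_n)$. The height drops without bound, so the table in Section 3.1 gives $0<r_n<r^*$. Pass to a subsequence along which the sign is constant, $s_n\to\bar s$ and $r_n\to\bar r$. The geodesic with covector $(\pi/2,\bar r)$ is a limit of minimizers on intervals exhausting $\mathbb R$, so it is a metric line. By Theorem 4.4, $\bar r\in[r_-,r_+]$.

The displacement of a piece of an arch with top at height $b$ is
$$\mathcal W_{z_0,z_1}(b,r)=\pm\rho_b\sum_{i=0,1}\int_{z_i-b}^0\psi(F_r)\rho_\zeta\eta\,d\zeta .$$
It is analytic in all variables. As $z_0,z_1\to-\infty$, it converges in $C^1_{\rm loc}$ to $\pm\rho_bW(r)$. In the same way, the length plus $z_0+z_1$ converges in $C^1_{\rm loc}$ to $2b+L(r)$. Hence $v=\pm\rho_{\bar s}W(\bar r)$, and $(\pm,\bar s,\bar r)$ describes one of the metric lines from $0$ to $v$.

*Step 2: the candidates.* Since $r_+<r_c$, the map $(b,r)\mapsto\pm\rho_bW(r)$ is a local diffeomorphism at each such line, by Lemma 3.5. Let $v'$ be near $v$ and let $z_0,z_1$ be sufficiently negative. By the inverse function theorem, the equation $\mathcal W_{z_0,z_1}(b,r)=v'$ has exactly one solution near each line. This solution depends analytically on $(z_0,z_1,v')$, and the ends of the corresponding segment are not conjugate. By Step 1, after shrinking the neighbourhoods, every minimizer is one of these candidates.

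If $v$ is not on the orbit of $\pm(u_*,0)$, there is a single candidate. It is the unique minimizer, and its endpoint is not a cut point.

If $v$ is on one of these two orbits, the nearby vectors have the form $\pm\rho_t(u,0)$ with $u$ near $u_*$ and $t$ bounded. After changing $s$ by a bounded amount and applying $\varepsilon$, we may assume $v'=(u,0)$. There are now two candidates. As a function of $u$ near $u_*$, the difference of their lengths converges in $C^1$ to $\Delta$.

By Lemma 4.3, this difference has a unique zero near $u_*$. The zero is simple, so it is analytic in $(z_0,z_1)=(-s,z-s)$, and it tends to $u_*$. Call it $u(z,s)$. At this zero both candidates minimize, and elsewhere only one does. Covering the unit circle by finitely many of these neighbourhoods gives a uniform $R$.

*Step 3: the two minimizers are not congruent.* The Reeb field $[X_1,X_2]-TX_2$ is determined by the structure up to sign. Its momentum along a geodesic is $q=r-T\sin\varphi$, and $\dot q=-D\sin\varphi\cos\varphi$. Along $g_r$, the function $q$ is analytic and even, tends to $0$ at $\pm\infty$, and satisfies $\ddot q(0)=Dr$.

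For congruent pieces of arches, these functions agree up to sign and a shift of time. A nonzero function that tends to $0$ has at most one centre of symmetry, so the shift vanishes and the parameters are equal. For large $s_0$ our two parameters differ, because $r_-<r_+$. $\Box$

## 6 Conclusion and future work

When $\det\theta>0$, the loss of optimality at large scale is governed by the single Maxwell pair $(r_-,r_+)$, and no symmetry produces this pair. It bounds the family of metric lines, and it gives the two sheets of the cut locus at infinity. The proofs do not integrate the pendulum. They rest on the convexity of the curve $\Gamma$ and of the function $E$.

The optimal synthesis inside the two tubes remains open. Near the identity, the local theory [1, 11] shows that the cut locus consists of two sectors bounded by conjugate points. We conjecture that each component $\Sigma^\pm$ is a single analytic half-plane, which joins one of these sectors to one of the surfaces $S^\pm$. Every point of $G$ would then be reached by at most two minimizers. Theorems 5.1 and 5.2 agree with this picture, but they do not exclude further branches inside the tubes.
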